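# Fully Dynamic Constraint-Driven Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraint-Driven Clustering (CDC) partitions a dataset into an unspecified number of clusters, each with at least $Sig$ points and variance at least $Var$, so as to minimize the sum of squared distances to the cluster means. Ge, Ester, Jin and Davidson introduced the model together with a dynamic data structure, the CD-Tree, which has no quality guarantee and may need linear time for one insertion. In this paper, we give a deterministic data structure that supports insertions and deletions, satisfies both constraints exactly whenever this is possible, and stays within an absolute constant factor of the optimal cost. For $n$ points with integer coordinates in $[0,\Delta)$ and any fixed dimension $d$, its amortized update time is $Sig^{O(d)}\,\mathrm{polylog}(n\Delta)$, and it answers cluster queries in polylogarithmic time. We also prove that the exponent must grow linearly with the dimension. Under the 3SUM conjecture, for every constant ratio and all sufficiently large fixed $d$, the dependence on $Sig$ in such a bound must be $Sig^{\Omega(d)}$, even without a variance constraint. The approximation constant is large, and the results are theoretical.

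**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data mining; F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** Constraints, Clustering, Dynamic data structures, Fine-grained complexity

## 1. INTRODUCTION

A clustering that is put to use must often meet requirements set by the application. In the Constraint-Driven Clustering model of Ge *et al.* [13], these are a lower bound $Sig$ on the size of each cluster (the significance constraint) and a lower bound $Var$ on its variance. The number of clusters is left free. In both applications for which the model was proposed, the data keep changing.

**Sensor Networks:** The constraints balance work load and energy consumption among groups of sensors. Sensors fail and new ones are deployed, and the network should not be reorganized from scratch each time.

**Privacy Preservation:** The constraints ensure that each released summary describes many individuals who are not too similar. Records are added and withdrawn, and the anonymity threshold must hold exactly after every change.

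Ge *et al.* proved that CDC is NP-hard and proposed the CD-Tree as a dynamic heuristic. Its design rests on the premise that the cluster of a point can be chosen by inspecting nearby points. It is not evident that this premise is compatible with a good guarantee. Suppose that many locations hold exactly $Sig$ points each and one point is deleted. The cheapest repair may pass one point from location to location along a long chain, because $t$ unit steps cost $t$ while a single jump can cost $t^2$. Thus CDC contains shortest path and matching problems. In addition, the variance constraint can force a very large cluster to take points from arbitrarily far away.

In this paper, we determine how far the premise holds for constant-factor approximation. The work per update can be made polylogarithmic in the size of the dataset, at the price of a factor $Sig^{O(d)}$. Under a standard conjecture, that price is unavoidable.

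We make the following contributions:

(1) For every fixed dimension $d$, we maintain a clustering that satisfies both constraints exactly and has constant approximation ratio, in amortized time $Sig^{O(d)}\mathrm{polylog}(n\Delta)$ per update (Theorem 4.1). Here $\Delta$ bounds the integer coordinates. The algorithm is deterministic, and the ratio does not depend on $Sig$, $Var$ or $d$.

(2) Assuming the 3SUM conjecture, we show that ratio $\alpha$ forces a factor $Sig^{\Omega(d/\alpha)}$ in the update time, once $d$ exceeds a constant multiple of $\alpha$ (Theorem 3.1). Hence the exponent in (1) is optimal up to a constant factor.

(3) As a by-product, we obtain a static polynomial-time constant-factor approximation for CDC with both constraints in arbitrary dimension (Corollary 4.11).

Section 2 discusses earlier work. Section 3 defines the problem and proves the lower bound. Section 4 develops the data structure, and Section 5 concludes.

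## 2. RELATED WORK

**Microaggregation.** CDC with $Var=0$ is the microaggregation problem of statistical disclosure control [10]. Laszlo and Mukherjee [17] give a static $O(Sig^2)$-approximation. This is the best published polynomial-time ratio that we know for general instances. It does not cover variance constraints.

**Cluster-level Constraints.** For sums of unsquared distances, lower-bounded facility location has constant-factor approximations by Svitkina [21], Ahmadian and Swamy [3] and Li [18]. We borrow their idea of first aggregating the points and then repairing the shortages by capacitated facility location with reversed roles. Arutyunova and Schmidt [4] observe that these algorithms do not extend to squared distances. They obtain constant ratios by letting clusters overlap or violate the lower bound. Cheng *et al.* [8] treat homogeneous linear constraints with fractional assignments. All these algorithms are static.

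**Radius Objectives.** The $r$-gather problem [2] minimizes the largest radius among clusters of size at least $r$. It has near-linear approximations in low dimension [11]. The closest dynamic result is due to Epasto *et al.* [12], who maintain a constant approximation for $r$-gather with update time $r\cdot2^{O(d)}\mathrm{polylog}\,\Delta$. Theorem 3.1 shows that, under the 3SUM conjecture, no bound of that form holds for the sum of squares.

**Dynamic Clustering.** Constant ratios can be maintained for facility location in doubling metrics [14] and for $k$-median and $k$-means [6]. In these problems every point may simply use its nearest center. Under the CDC constraints, maintaining the assignment is the main difficulty.

## 3. PROBLEM DEFINITION AND COMPLEXITY ANALYSIS

### 3.1 The Dynamic CDC Problem

Let $P$ be a multiset of at most $n$ points in $\{0,\dots,\Delta-1\}^d$. We write $k=Sig$ and $V=Var$. Here $1\le k\le n$ is an integer and $V\ge0$ is a rational of $O(\log n\Delta)$ bits. A set $C$ has mean $\mu(C)$ and $cost(C)=\sum_{p\in C}\|p-\mu(C)\|^2$. The cost of a partition is the sum of the costs of its parts.

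**DEFINITION 1. (CDC [13])** *A set $C$ is* rich *if $cost(C)\ge V|C|$, and* poor *otherwise. A partition of $P$ is* feasible *if every cluster is rich and has at least $k$ points. $OPT$ is the least cost of a feasible partition, and $OPT_0$ is the same quantity for $V=0$.*

**DEFINITION 2. (Dynamic CDC)** *The parameters $k$ and $V$ are given. The set $P$ starts empty and changes by insertions and deletions. A data structure has* ratio $\alpha$ *if, after each update, it reports whether a feasible partition exists and, if so, represents one of cost at most $\alpha\cdot OPT$. A* query *asks for the total cost, or for the name, size, mean and variance of the cluster of a given point.*

The notation $O(\cdot)$ hides absolute constants and $O_d(\cdot)$ hides functions of $d$. In addition to these, $\tilde O(\cdot)$ hides powers of $\log n\Delta$. We use three standard facts.

**(F1)** For disjoint $A$ and $B$,
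$$cost(A\cup B)=cost(A)+cost(B)+\frac{|A||B|}{|A|+|B|}\|\mu(A)-\mu(B)\|^2 .$$

**(F2)** Some $z\in C$ satisfies $\sum_{p\in C}\|p-z\|^2\le2\,cost(C)$, because the average of this sum over $z\in C$ equals $2\,cost(C)$.

**(F3)** Moving the points with total squared displacement $E$ changes the square root of the cost of a fixed partition by at most $\sqrt E$. Indeed, this square root is the norm of an orthogonal projection of the vector of all coordinates.

**Remark.** By (F1), cost is monotone under inclusion, and a disjoint union of rich sets is rich. So a feasible partition of a nonempty $P$ exists exactly when $P$ is rich and $|P|\ge k$, which is easy to track. In that case $OPT\ge\max(OPT_0,V|P|)$.

### 3.2 Complexity Analysis

The 3SUM conjecture states that no algorithm, even a randomized one, decides in time $O(N^{2-\epsilon})$, for a fixed $\epsilon>0$, whether three of $N$ given integers sum to zero. We use two published results.

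- **Hardness of distances [1].** There is an absolute constant $c>0$ with the following property under the 3SUM conjecture. For every integer $t\ge4$, no $O(m^{1+c/t})$-time algorithm, given an undirected unweighted graph with $m$ edges and $m$ pairs of vertices, approximates all their distances within a factor $t$.
- **Hop sets [9].** For every fixed $\eta>0$, a randomized algorithm running in time $m^{1+\eta+o(1)}$ adds weighted edges to such a graph without shortening any distance. With high probability, every connected pair is then joined by a path with at most $\beta=\mathrm{polylog}\,m$ edges and weight at most twice its distance.

**THEOREM 3.1.** *Assume the 3SUM conjecture. There is an absolute constant $C$ such that, for every integer $\alpha\ge1$ and every fixed $d\ge C\alpha$, no data structure maintains a number in $[OPT_0,\alpha\cdot OPT_0]$ with amortized update time $k^{d/(C\alpha)}(n\Delta)^{o(1)}$.*

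**PROOF.** Suppose that such a structure exists. Let $\Gamma$ be an unweighted graph with at most $N$ vertices and at most $N$ edges, and let $h$ be a positive integer. We first show how to distinguish pairs at distance at most $h$ from pairs at distance at least $7\alpha h$. Put
$$a=\lfloor (d-1)/2\rfloor,\quad s=\lceil N^{1/a}\rceil,\quad T=14\alpha h,\quad g=asT,\quad L=asg .$$
Then $g^2=LT$ and $L\ge g$. We construct an instance in $\mathbb Z^a\times\mathbb Z^a\times\mathbb Z$, and call the last coordinate the *level*.

1. Give the vertices distinct codes in $\{0,g,\dots,(s-1)g\}^a$, and do the same for the edges. The *base* of a vertex $u$ is $(u,0,0)$.
2. For each vertex $u$ and incident edge $e$, draw a lattice path with three monotone legs,
$$(u,0,0)\to(u,e,0)\to(u,e,L)\to(0,e,L).$$
Each leg has at most $L$ unit steps.
3. Let $\Lambda$ consist of the bases and all lattice points on these paths. Set $k=LT+1$ and insert $k$ points at each location of $\Lambda$.

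To test a pair $x\ne y$, delete a point at the base of $x$ and insert one at the base of $y$. Read the maintained number, and then undo both updates.

Assume that $dist_\Gamma(x,y)\le h$. Then a simple path of at most $6hL$ unit steps in $\Lambda$ leads from the base of $y$ to that of $x$. Let each location on it pass one of its points to the next. Every location now has a cluster of $k$ points, and so $OPT_0\le6hL$.

Now assume that $dist_\Gamma(x,y)\ge7\alpha h$. Let $\psi$ be the distance from $x$ in the vertex-edge incidence graph of $\Gamma$, truncated at $T$. Thus $\psi(y)=T$. Define $\varphi:\Lambda\to[0,LT]$ to be $L\psi(u)$ at locations $(u,\cdot,0)$, to be $L\psi(e)$ at locations $(\cdot,e,L)$, and to be linear along each middle leg. We claim that
$$|\varphi(z)-\varphi(z')|\le\|z-z'\|^2\qquad\text{for all } z,z'\in\Lambda. \tag{1}$$
This is clear if $\|z-z'\|\ge g$. Otherwise the two levels are not $0$ and $L$. If both levels are below $L$, then $z$ and $z'$ have the same vertex code. If both are above $0$, they have the same edge code. In every case $|\varphi(z)-\varphi(z')|$ is at most the difference of the levels. That difference is an integer, so (1) follows.

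Take an optimal partition and use (F2) to center each cluster at a location of $\Lambda$. This at most doubles the cost. If some location is not a center, then its at least $k-1=LT$ points pay at least $1$ each. Otherwise every location receives exactly $k$ points, as there are $k|\Lambda|$ in total. Then $\sum_p\big(\varphi(p)-\varphi(\text{center of }p)\big)=L\psi(y)-L\psi(x)=LT$, and by (1) the points again pay at least $LT$. Hence $OPT_0\ge LT/2=7\alpha hL$.

We therefore *accept* the pair if the maintained number is at most $6\alpha hL$. Distances at most $h$ are accepted, and distances at least $7\alpha h$ are rejected.

Next take a graph with $m$ edges and $m$ pairs, and add a hop set with $\eta=1/(C\alpha)$. For each power of two $R\le2m$, form a graph $\Gamma_R$ as follows. Discard the edges of weight above $2R$, and replace each other edge of weight $w$ by a path of $\lceil w\beta/R\rceil$ edges. Test all pairs in $\Gamma_R$ with $h=3\beta$.

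Consider a pair at original distance $\delta\ge1$. If $\delta\le R$, its distance in $\Gamma_R$ is at most $3\beta$, so it is accepted. Its distance in $\Gamma_R$ is always at least $\beta\delta/R$, so acceptance implies $\delta<21\alpha R$. For the least accepting $R$, the number $21\alpha R$ is thus a $42\alpha$-approximation of $\delta$. Disconnected pairs are never accepted.

Finally we bound the time. We may take $N=m^{1+\eta+o(1)}$. Both $L$ and $k$ are $N^{2/a+o(1)}$, so there are $N^{1+4/a+o(1)}$ updates. Since $d\le4a$, we have $4/a\le16\eta$, and each update takes amortized time $N^{8\eta+o(1)}$. For $C\ge24$ the total is at most $m^{1+26\eta+o(1)}$. If also $C>26\cdot42/c$, this contradicts [1]. □

## 4. ALGORITHM

In this section we prove the matching upper bound.

**THEOREM 4.1.** *There is an absolute constant $\alpha^*$ such that, for every fixed $d$, Dynamic CDC has a deterministic data structure with ratio $\alpha^*$, amortized update time $\tilde O(k^{O(d)})$ and query time $\tilde O(1)$. For $V=0$ the update bound holds in the worst case.*

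The structure has three layers. The first gathers the points at *sites* that almost meet the significance constraint. The second repairs the shortages by solving many small subproblems, and produces *leaves* of size between $k$ and $2k-1$. The third combines leaves into rich clusters. We first describe the layers and bound their cost. Section 4.4 shows how to update them.

We use two published tools.

- **Spanners [7].** For fixed $d$, one can deterministically maintain a graph of degree $O_d(1)$ on a changing point set, such that any two points are joined by a path at most twice as long as their distance. An update takes $\tilde O(1)$ time and changes $O_d(1)$ edges. If points coincide, we insert one of them and chain the others to it by edges of length zero.
- **Capacitated facility location [5].** Given unit clients and facilities with opening costs and capacities in a metric, a deterministic polynomial-time algorithm minimizes opening cost plus assignment distance within a factor $6$.

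We write $\ell(v)$ for the length of a shortest spanner edge at $v$. It is at most twice the distance from $v$ to any other vertex. The following lemma will be used twice.

**LEMMA 4.2.** *Let some vertices be marked in a spanner with at least two vertices. One can maintain disjoint* families *that cover all marked vertices and have between $2$ and $O_d(1)$ members each. Every family has a* head*, and each other member $v$ is marked and lies within $2\ell(v)$ of the head. Changing an edge or a mark alters $O_d(1)$ families and takes $\tilde O(1)$ time.*

**PROOF.** Let every marked vertex point along a shortest incident edge, and maintain a maximal matching of these pointers. A matched pointer $u\to h$ starts a family with head $h$. By maximality, an unmatched marked vertex $v$ points to a matched vertex, and it joins that family. If it points to $h$, its distance from the head is $\ell(v)$. If it points to $u$, then $\ell(u)\le\ell(v)$ and the distance is at most $2\ell(v)$. Because the degree is bounded, maximality can be restored by $O_d(1)$ local changes. □

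### 4.1 The Sites

Let $k'=\lceil7k/8\rceil$, and let $r(p)$ be the radius of the smallest ball around $p$ containing $k'$ points. Algorithm 1 creates sites in order of increasing radius, in the spirit of Mettu and Plaxton [19]. Round $i$ uses a grid of cubes of side $2^i/d$. The cubes are colored periodically with $O_d(1)$ colors, so that cubes of equal color are more than $2\cdot2^i$ apart. Ties are broken lexicographically.

**Algorithm 1** Creating the sites.

1. Every location with at least $k'$ points becomes a site and *owns* those points.
2. For $i=0,1,\dots,\lceil\log_2 d\Delta\rceil$:
   - (a) Visit the points by the color of their cube, and lexicographically within a color. If $p$ is unowned and at least $k'$ unowned points lie within $2^i$ of $p$, create a site at $p$ that owns them all.
   - (b) In every cube that contains a site, call the lexicographically first site its *delegate*. Give each unowned point to its nearest delegate, provided that this delegate is within $4\cdot2^i$.

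Coincident points acquire an owner together, so sites have distinct positions. Let $o(p)$ be the owner of $p$, and let $W(v)\ge7k/8$ be the number of points owned by $v$.

**LEMMA 4.3.** *If $|P|\ge k$, every point is owned, and $M:=\sum_p\|p-o(p)\|^2=O(OPT_0)$.*

**PROOF.** We claim that a point $p$ with $r(p)\le2^i$ is owned after round $i$. Suppose that it is unowned after step (a). Then at its visit some point $q$ within $2^i$ of $p$ was already owned. The owner of $q$ is within $\max(2^i,4\cdot2^{i-1})$ of $q$. The delegate of the owner's cube is therefore within $4\cdot2^i$ of $p$, which proves the claim.

If $r(p)=0$, then $p$ lies at its owner. Otherwise $r(p)\ge1$, and the claim gives $\|p-o(p)\|\le8r(p)$.

Let $C$ be a cluster of a partition attaining $OPT_0$, and put $\sigma^2=cost(C)/|C|$. By Markov's inequality, at least $k'$ of its points lie within $\sqrt8\,\sigma$ of $\mu(C)$. So $r(p)^2\le2\|p-\mu(C)\|^2+16\sigma^2$ for $p\in C$. Summing gives $\sum_pr(p)^2\le18\,OPT_0$. □

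### 4.2 Meeting the Significance Constraint

If there is only one site, all points use it as their center. Assume that there are at least two, and let $H$ be the spanner on the sites. The *weight* $w(e)$ of an edge is its **squared** length. Let $D$ be the shortest path metric for these weights. It measures the cost of passing one point along a chain of sites. The spanner property gives $D(u,v)\le4\|u-v\|^2$. Let $f(v)=k\,\ell(v)^2$, which is roughly the cost of moving $k$ points from $v$ to a neighbor.

A site $v$ has $b(v)=\max(0,k-W(v))$ *holes* and $\max(0,W(v)-k)$ *spares*.

**DEFINITION 3. (Plan)** *A plan consists of a set $S$ of sites and a* supplier *for every hole. A supplier is either a member of $S$ or a spare, and no spare supplies two holes. The* price *of the plan is $f(S)=\sum_{v\in S}f(v)$ plus the total $D$-distance between the holes and their suppliers. Let $\pi^*$ be the least price.*

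**LEMMA 4.4.** $\pi^*=O(OPT_0)$.

**PROOF.** Take a partition attaining $OPT_0$ and move each point to its owner. By (F3) and (F2), we can center every cluster at a site so that, with $z(p)$ the center of $p$,
$$Z:=\sum_p\|o(p)-z(p)\|^2\le4(OPT_0+M).$$
Let $S$ be the set of sites that are not centers. Each $v\in S$ owns at least $7k/8$ points, and each of them contributes at least $\ell(v)^2/4$ to $Z$. So $f(S)\le5Z$. Holes at sites of $S$ are supplied by their own site.

Draw an arc $o(p)\to z(p)$ for every point. At a site $v\notin S$, in-degree minus out-degree is at least $k-W(v)$. Decompose the arcs into cycles and into paths from sites of net outflow to sites of net inflow. At a site $v\notin S$, at least $b(v)$ paths end, and the number that start is at most its number of spares. The paths therefore provide suppliers for all remaining holes, at total $D$-distance at most $4Z$. □

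The main task is to split the search for a good plan into small pieces. Define
$$\lambda(v)=\min_u\big(f(u)+D(u,v)\big).$$
A shortest path between $v$ and a minimizer $u$ is a *buying path*. To *buy* for a hole at $v$ means to add $u$ to $S$ and make it the supplier. This costs at most $\lambda(v)$. Site $v$ lies in *band* $j$ if $4^j\le\lambda(v)<4^{j+1}$. Since $1\le\lambda(v)\le kd\Delta^2$, there are $\tilde O(1)$ bands. The *halo* of $v$ is $\{u:D(u,v)\le\lambda(v)/2\}$.

**LEMMA 4.5.** *The following hold for every site $v$.*

*(a) Every edge at $v$ has weight at least $\lambda(v)/k$.*

*(b) Every $u$ in the halo of $v$ satisfies $\lambda(v)/2\le\lambda(u)\le3\lambda(v)/2$ and $\|u-v\|\le\sqrt{k\lambda(v)/2}$.*

*(c) A buying path of $v$ has $\tilde O(k)$ edges and Euclidean length at most $2\sqrt{k\lambda(v)}$.*

*(d) For $\gamma\ge1$, a ball of radius $\gamma2^j$ contains $O_d((\gamma\sqrt k)^d)$ sites of band $j$.*

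**PROOF.** Part (a) restates $\lambda(v)\le f(v)$.

The first half of (b) holds because $\lambda$ is $1$-Lipschitz with respect to $D$. A shortest path from $v$ to $u$ stays in the halo, so by (a) its edges have weight at least $\lambda(v)/(2k)$. It thus has at most $k$ edges, and the Cauchy-Schwarz inequality gives the second half.

For (c), let $\lambda_0=\lambda(v),\lambda_1,\dots$ be the values of $\lambda$ along the path. Its $i$-th edge has weight $w_i=\lambda_i-\lambda_{i+1}\ge\lambda_i/k$. So $\lambda_{i+1}\le(1-1/k)\lambda_i$, which bounds the number of edges. Moreover,
$$\sqrt{w_i}\le w_i\sqrt{k/\lambda_i}\le2\sqrt k\,\big(\sqrt{\lambda_i}-\sqrt{\lambda_{i+1}}\big),$$
and these terms telescope.

By (a), a site of band $j$ is at distance at least $2^j/(2\sqrt k)$ from every other site. Part (d) follows by comparing volumes. □

Put $R_j=3k2^j$ and $t=4^dk$. By (b), two sites of band $j$ whose halos meet are less than $R_j$ apart. Also by (b), halos of sites whose bands differ by at least two are disjoint, since $\frac32 4^{j+1}<\frac12 4^{j+2}$.

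Algorithm 2 separates sites of the same band by cheap shells, which is a local form of the shifting technique [15]. It handles adjacent bands in different passes.

**Algorithm 2** Computing a plan.

1. For each band $j$, tile space by cubes of side $tR_j$. For $1\le i\le t$, the $i$-th *shell* of a tile consists of the points whose $\ell_\infty$-distance from the tile lies in $((i-1)R_j,\,iR_j]$. For each tile, choose the first shell that minimizes $\sum b(v)\lambda(v)$ over its sites of band $j$. Buy for all holes at these sites.
2. Among the remaining sites with holes, link two of the same band if their halos meet. Call each connected component a *zone*, and the union of its halos its *territory*.
3. Solve the local instance of every zone of even band, with all spares available.
4. Solve the local instance of every zone of odd band, with the unused spares available.

The *local instance* of a zone is a capacitated facility location instance, which we solve within a factor $6$. Its clients are the holes of the zone. Its metric is the shortest path metric of $H$ restricted to the territory. It has three kinds of facilities:

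- at each site of the territory, a free facility whose capacity is the number of available spares there;
- at each site $u$ of the territory, a facility of cost $f(u)$ and unlimited capacity, which stands for adding $u$ to $S$;
- for each hole of the zone, at its site $v$, a facility of cost $\lambda(v)$ and capacity $1$, which stands for buying.

Distinct zones of the same parity have disjoint territories, so no spare is used twice. Every hole obtains a *walk* in $H$ from its supplier. For a hole of a zone, this is a shortest path in the territory, preceded by a buying path if the third kind of facility is used. Let $F$ be the total weight of all walks.

**LEMMA 4.6.** *The territory of a zone of band $j$ has diameter $O_d(k^22^j)$ and contains $O_d(k^{O(d)})$ sites. Algorithm 2 gives $f(S)+F=O(\pi^*)$.*

**PROOF.** Let a zone contain a site in tile $Q$. A link changes the $\ell_\infty$-distance from $Q$ by less than $R_j$, and the zone avoids the chosen shell of $Q$. So the zone is enclosed by that shell. Parts (b) and (d) of Lemma 4.5 give the first statement.

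Fix an optimal plan with set $S^*$. If $v\in S^*$, then $b(v)\lambda(v)\le kf(v)$. Otherwise each hole at $v$ is supplied from another site and pays at least $\lambda(v)/k$. Hence $\sum_vb(v)\lambda(v)\le k\pi^*$. A site lies in the shells of at most $4^d$ tiles of its band. Step 1 therefore costs at most $(4^d/t)k\pi^*=\pi^*$.

Suppose that all holes of one pass can be supplied by $S^*$ and by distinct available spares, at total distance $X$. We claim that the optima of the local instances of this pass sum to at most $f(S^*)+2X$. A hole at $v$ whose supplier is in the halo of $v$ keeps that supplier, at the same distance. Any other hole was paying more than $\lambda(v)/2$, and it buys instead. A member of $S^*$ is opened at most once, because the territories are disjoint. This proves the claim.

By the claim, the even pass has cost $c_0\le12\pi^*$.

For the odd pass we use alternating paths, as in online metric matching [16]. Start at a hole of an odd zone and go to its supplier in the optimal plan. If this is a spare used in the even pass, go to the hole that uses it, then to that hole's optimal supplier, and so on. Both assignments use each spare at most once, and the starting holes do not occur in the even pass. So no hole or spare occurs twice in these sequences, and each sequence ends at an unused spare or in $S^*$. By the triangle inequality, their endpoints supply the odd holes with $X\le\pi^*-f(S^*)+c_0$. By the claim, the odd pass costs at most $12(\pi^*+c_0)$. □

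A plan treats members of $S$ as unlimited supplies, and may send any number of walks through a site. We now turn it into an actual assignment of points.

Let $x(u,v)$ count the traversals of an edge from $u$ to $v$, with walks directed from suppliers to holes. Let $in(v)$ and $out(v)$ be the totals at $v$. Then
$$W(v)+in(v)-out(v)\ge k\qquad\text{for all } v\notin S. \tag{2}$$
Call $v$ *heavy* if $v\in S$ or $in(v)+out(v)>k/8$, and *light* otherwise. In Steps 1 and 3 below, a site hands over only points that it owns.

**Algorithm 3** Carrying out a plan.

1. For all adjacent light sites $u$ and $v$, site $u$ hands $x(u,v)$ points to $v$.
2. For a light site $v$, let $g(v)$ be its inflow from heavy sites. If $g(v)>0$, then $v$ registers with the nearest heavy site that sends flow to it.
3. Each heavy site $u$ sorts its registered sites by increasing distance and cuts the list into blocks. A block is closed as soon as its $g$-values sum to at least $k/8$. Each site $v$ of the first block receives $g(v)$ points from $u$. Each site $v$ of a later block receives $g(v)$ points from the first site of the preceding block, which we call a *helper*.
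4. Mark the sites that now hold fewer than $k$ points, and apply Lemma 4.2. Move all points held by a family to its head. The site that holds $p$ is its *center* $a(p)$.

**LEMMA 4.7.** *Every center has at least $k$ points, and $\sum_p\|p-a(p)\|^2=O(OPT_0)$.*

**PROOF.** Since $g(v)\le k/8$, a block receives at most $k/4$ points. A light site is a helper at most once. So in Steps 1 and 3 each site hands over at most $3k/8$ points and keeps at least $k/2$. It follows that every family holds at least $k$ points. A site outside all families is unmarked, so it also holds at least $k$ points.

A point handed to $v$ in Step 3 travels at most $2\|u-v\|$, where $u$ is the site with which $v$ registered. The squared lengths of all moves in Steps 1 and 3 therefore sum to at most $4F$.

By (2), every marked site is heavy or a helper. For a heavy site $v\notin S$, the flow on its incident edges has weight at least $f(v)/8$. So the $f$-values of heavy sites sum to at most $f(S)+16F$. A helper $y$ registered with $u$ is adjacent to $u$ and is the first site of a closed block $B$. Hence
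$$f(y)\le k\|u-y\|^2\le8\sum_{v\in B}g(v)\|u-v\|^2,$$
and the $f$-values of helpers sum to at most $8F$.

In Step 4, a site $v$ that is not a head moves fewer than $k$ points by at most $2\ell(v)$, at cost at most $4f(v)$. Each point moves at most three times: to its owner, in Step 1 or 3, and in Step 4. So
$$\sum_p\|p-a(p)\|^2\le3\big(M+4F+4(f(S)+24F)\big).$$
Lemmas 4.3, 4.4 and 4.6 complete the proof. □

Finally, we cut the points of each center arbitrarily into *leaves* of size between $k$ and $2k-1$. By (F1), the resulting partition $\mathcal L$ has cost $O(OPT_0)$. If $|P|<k$, there are no leaves.

### 4.3 Meeting the Variance Constraint

For $V=0$ the leaves are the output, so assume that $V>0$. This layer sees only insertions and deletions of leaves. It partitions the leaves into *bundles*, and keeps a spanner on the means of the bundles. We mark the poor bundles, maintain the families of Lemma 4.2, and cut each family arbitrarily into *groups* of two or three bundles.

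**Algorithm 4** Maintaining the bundles.

1. A new leaf becomes a bundle by itself.
2. A deleted leaf is removed from its bundle. If a bundle created by Step 3 now has fewer than half of the points it had at its creation, each of its leaves becomes a bundle by itself.
3. While the union of some group is poor, merge that group into one bundle and update the groups.

A merged bundle was poor at its creation and retains at least half of its points. Its cost is therefore at most $2V$ times its current size. Whenever $P$ is feasible, the total cost $Y$ of the bundles thus satisfies
$$Y\le cost(\mathcal L)+2V|P|=O(OPT).$$

When Algorithm 4 stops, the union of every group is rich. That union may be far too costly to output. In that case we exchange a few points instead.

**LEMMA 4.8.** *Let $A$ and $B$ be disjoint nonempty sets, let $\delta=\|\mu(A)-\mu(B)\|$, and let $E>0$ be at least $\delta^2$ and at least $cost(A)+cost(B)$. Then either $cost(A\cup B)\le19E$, or exchanging any $q=\lceil8E/\delta^2\rceil$ points of $A$ with any $q$ points of $B$ gives two sets whose costs lie in $[E,16E]$.*

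**PROOF.** If $\delta=0$, the first alternative holds. Otherwise $8E\le q\delta^2\le9E$. If $\min(|A|,|B|)<2q$, then (F1) gives $cost(A\cup B)\le E+2q\delta^2\le19E$.

In the remaining case, perform the exchange. If every point were placed at the mean of its original set, the new $A$ would have cost $q(1-q/|A|)\delta^2\in[4E,9E]$. The true positions differ from these by a total squared displacement of at most $E$. By (F3), the true cost lies in $[E,16E]$. The same holds for $B$. □

We can now define the output. A bundle outside all groups is a cluster. For a group with union $G$, whose family has a head with mean $z$, put
$$E_G=V|G|+8\sum_{B\text{ in the group}}\big(cost(B)+\|\mu(B)-z\|^2\big).$$
Each $p\in B$ satisfies $\|p-z\|^2\le2\,cost(B)+2\|\mu(B)-z\|^2$. So $E_G$ is at least the squared diameter of $G$.

Apply Lemma 4.8 to the first two bundles with $E=E_G$, merging them in the first alternative and exchanging points otherwise. If there is a third bundle, apply the lemma to it and one of the resulting sets, with $E=20E_G$. The sets obtained are the clusters of this group.

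**LEMMA 4.9.** *If $P$ has a feasible partition, then the output is feasible and has cost $O(OPT)$.*

**PROOF.** Exchanges preserve sizes, so every cluster has at least $k$ points. If there is only one bundle, it is $P$, which is rich. Otherwise every bundle outside the groups is unmarked and hence rich. In a group without an exchange, the only cluster is $G$, which is rich. In a group with an exchange, every cluster contains a set of cost at least $E_G\ge V|G|$, and is therefore rich.

The clusters of a group cost $O(E_G)$. By Lemma 4.2,
$$\sum_GE_G\le V|P|+8Y+32\sum_{B\text{ poor}}\ell(B)^2 .$$
It remains to bound the last sum. Let $\delta_B$ be the distance from $\mu(B)$ to the nearest mean of another bundle, so that $\ell(B)\le2\delta_B$.

Move every point to the mean of its bundle. By (F3), an optimal partition then costs at most $2(OPT+Y)$. Suppose that one of its clusters meets bundles $B_1,\dots,B_s$ with $s\ge2$. Selecting one moved point from each shows that this cluster costs at least
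$$\frac1{2s}\sum_{i}\sum_{i'\ne i}\|\mu(B_i)-\mu(B_{i'})\|^2\ge\frac14\sum_i\delta_{B_i}^2 .$$
A poor bundle is not a union of optimal clusters, so it meets such a cluster. Hence $\sum_{B\text{ poor}}\delta_B^2\le8(OPT+Y)=O(OPT)$. □

### 4.4 Runtime Analysis

**LEMMA 4.10.** *The leaves can be maintained in worst-case time $\tilde O(k^{O(d)})$ per update.*

**PROOF.** We follow an update at a point $p_0$ through the layers.

*Sites.* A round of Algorithm 1 has $O_d(1)$ phases, one for each color and one for step (b). After each phase we store the unowned points and the sites in dictionaries indexed by cubes. Cubes of equal color do not interact. So in round $i$, the effect of a phase on a point depends only on the previous state within distance $5\cdot2^i$.

Compare the executions before and after the update. If they differ only within $K2^{i-1}$ of $p_0$ before round $i$, they differ only within $K2^{i-1}+O_d(2^i)$ after it. For a suitable $K=O_d(1)$, the differences in round $i$ thus stay within $K2^i$ of $p_0$.

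A point that is unowned at the start of round $i$ has $r(p)>2^{i-1}$, by the proof of Lemma 4.3. A ball of radius $O_d(2^i)$ therefore contains only $O_d(k)$ such points. It also contains only $O_d(1)$ delegates. We replay each round near $p_0$ in time $\tilde O(k^{O(1)})$. In all, $\tilde O(k)$ points change owner and $\tilde O(k)$ sites change. We then update $H$.

*The values $\lambda$.* Call a site *primary* if it is created or deleted, or if its owned points or incident edges change. There are $\tilde O(k)$ primary sites. We store the buying paths as a shortest path forest and repair it in the usual way (cf. [20]).

Erase the value of each site whose stored path contains a primary site, including the primary sites themselves. All other values are still attained by existing paths. Initialize each erased value from $f(v)$ and from the neighbors that kept their values. Then run Dijkstra's algorithm from these sites, propagating only strict improvements.

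Call a site *touched* if it is primary or if its value is erased or improved. The repair examines only touched sites and their neighbors, and untouched sites keep their paths. For a touched site $v$, the old or the new buying path contains a primary site. By Lemma 4.5(c), that site is within $2\sqrt{k\lambda(v)}$ of $v$, for the old or new value respectively. Applying Lemma 4.5(d) in each band shows that there are $\tilde O(k^{d+1})$ touched sites.

*The plan.* We store the sites of band $j$ in a dictionary indexed by cubes of side $2^j$. Spares at one site are interchangeable, so only their number is stored. The objects of Algorithm 2 depend on one another as follows.

- A halo is determined by the values and incident edges of its sites.
- A chosen shell is determined by the sites of its band around its tile.
- A zone is determined by the nearby sites, halos and chosen shells of its band.
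- An even solution is determined by its zone and territory.
- An odd solution is determined by its zone, its territory, and the even solutions whose territories meet its own.

This chain has constant length. For an object of band $j$, each dependency spans at most one band and, by Lemma 4.6, a distance of $O_d(k^22^j)$. So a touched site of old or new band $j$ affects only objects in bands $j\pm O(1)$ within distance $O_d(k^22^j)$. By Lemma 4.5(d), we can list and recompute them in time $\tilde O(k^{O(d)})$. This includes the calls to [5], which run on instances of size $\tilde O(k^{O(d)})$.

We subtract the obsolete walks from the counters $x(u,v)$ and add the new ones. The set $S$ is stored with multiplicities and is updated in the same way. By Lemmas 4.5(c) and 4.6, these walks have $\tilde O(k^{O(d)})$ edges in total.

*The leaves.* At each site, Steps 1 to 3 of Algorithm 3 depend only on a neighborhood of constant radius in $H$. Step 4 is maintained by Lemma 4.2. So each change above makes us redo $O_d(1)$ sites. Redoing a site moves $O(k)$ points, since a site hands over at most $3k/8$ points and a marked site holds fewer than $k$.

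For each center whose points have changed, we dissolve the leaves that lost a point, together with one further leaf if there is one. We cut their remaining points and the new arrivals into leaves. This pool is empty or has at least $k$ points. Thus $O(1)$ leaves change for each reassigned point. □

**PROOF OF THEOREM 4.1.** Lemmas 4.7 and 4.9 give feasibility and the ratio. All constants in the cost bounds are absolute. For $V=0$, Lemma 4.10 gives the update time.

For $V>0$, we store each bundle as a balanced tree over its points, with each leaf occupying consecutive positions. As in BIRCH [22] and the CD-Tree, tree nodes keep counts, linear sums and squared sums. Joining two bundles, finding the rank of a point, and obtaining the statistics of a rank interval each take $\tilde O(1)$ time. Inserting or deleting a leaf takes $\tilde O(k)$ time. Each change to a bundle alters $O_d(1)$ groups.

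When a bundle is dissolved, it has lost more points since its creation than it retains. It therefore releases at most two leaves for each leaf deleted from it, and no deletion is counted twice. Every merge reduces the number of bundles, and this number grows only through inserted and released leaves. Algorithm 4 thus performs $O(1)$ amortized bundle operations per leaf update. With Lemma 4.10, this gives the stated update time.

The exchanges of Lemma 4.8 are never carried out explicitly. We always choose the first $q$ points of each set in its stored order. Each output cluster is then a concatenation of $O(1)$ rank intervals from at most three bundles. These intervals and their statistics are recomputed in time $\tilde O(1)$ when a group changes, and the total cost is adjusted. A query finds the bundle and rank of the point and looks up its interval. □

### 4.5 Discussion

**What if the dimension is not fixed?** Under the 3SUM conjecture, Theorem 3.1 excludes a constant ratio with update time polynomial in $k$, $d$ and $\log n\Delta$. The static problem remains approximable.

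**COROLLARY 4.11.** *CDC with both constraints has a deterministic polynomial-time constant-factor approximation when $d$, $k$ and $V$ are part of the input.*

**PROOF.** In Algorithm 1, visit the points in any order and let every site be a delegate. Replace both spanners by complete graphs. Replace Algorithm 2 by one facility location instance on all sites, which gives $f(S)+F\le6\pi^*$. Algorithm 4 performs fewer than $n$ merges. The remaining cost bounds use neither the grids nor the degree bound. □

**What if medoids are the representatives?** For $V=0$, fact (F2) shows that the leaves are also a constant-factor approximation for the medoid problem *sig-CDC* of [13], with the same update time.

## 5. CONCLUSION

We have shown that, in fixed dimension, both CDC constraints can be maintained exactly under insertions and deletions, with constant approximation ratio and amortized update time $Sig^{O(d)}\mathrm{polylog}(n\Delta)$. Under the 3SUM conjecture, the exponent must grow linearly with $d$. Both bounds arise from the same feature of the problem: under squared distances, an exact size constraint is repaired along shortest paths.

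Several questions remain. First, our approximation constant is very large, and we have not implemented the structure. Second, Theorem 3.1 leaves room for a trade-off with exponent $O(1+d/\alpha)$ at ratio $\alpha$. Third, the bound for the variance layer is only amortized, and a worst-case bound would be desirable.
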